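# Algebraic Independence and Recurrence Degrees for the Binomial Power Sums of Synchronized Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess of $d$ synchronized queues with independent Bernoulli($p$) arrivals is back at its starting point after $n$ slots with probability $R_{d,p}(n)=\sum_k[\binom nk p^k(1-p)^{n-k}]^d$. We determine all algebraic relations among these sequences and their shifts, for all $d\ge2$ and $0<p\le\frac12$. Each sequence satisfies a linear recurrence, of order $d$ if $p<\frac12$ and of order $\lceil d/2\rceil$ if $p=\frac12$. Apart from the closed form of $R_{2,1/2}$, every polynomial relation follows from these recurrences, even if hypergeometric terms and their nested sums are admitted as coefficients.

We also prove that the least coefficient degree of a linear recurrence of any order is $\lfloor d^2/4\rfloor$ if $p<\frac12$ and $\lfloor (d+1)^2/8\rfloor$ if $p=\frac12$. The same number is the least order of a linear differential equation for the Green function. Finally, we prove that Bostan's empirical formula for the degree of the shortest recurrence at $p=\frac12$ is an upper bound for every $d$. We do not prove that this bound is always attained.

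**Index Terms:** Synchronized Queues, Binomial Power Sums, Algebraic Independence, Difference Galois Groups

## I. Introduction

A synchronized server removes one customer from each of its queues at the same moment. It therefore has no influence on the differences between the queue lengths, the *excess*, which is what prevents a stationary regime [1], [2]. Schoeffauer and Wunder [3] studied $d$ such queues in discrete time. They wrote the return probabilities of the excess as $d$-th power sums of skewed binomial coefficients, and showed that these probabilities are summable exactly for $d\ge4$. They also named two obstacles to an exact treatment: the known recurrences ignore the skew, and they reach back over many terms. This paper asks which exact identities the sums satisfy.

For the unskewed sums $\sum_k\binom nk^d$, the question goes back to Franel [4], who predicted a linear recurrence of order $\lceil d/2\rceil$ with coefficients of degree at most $d-1$. Cusick [5] gave a construction of this order, and Stoll [6], who pointed out a gap in it, proved the order bound. The predicted degree is contradicted by the recurrences computed in [7].

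Lower bounds have been harder to obtain. Yuan, Lu and Schmidt [8] excluded order one for $d\ge3$. The closest work to ours is by Straub and Zudilin [9], who proved that $\lceil d/2\rceil$ is minimal among linear recurrences obtained by creative telescoping, and left unconditional minimality open. They also report a cubic formula for the degree, observed by Bostan for $d\le20$ [9, Remark 4.1]. Algebraic independence of the unskewed *generating functions* is treated in [10]. That concerns convolutions of the sequences, whereas we consider termwise products.

We treat all values of $d$ and of the skew together. Theorem 1 classifies all polynomial identities, including nonlinear recurrences and identities that mix different batches. Its linear case, for a single unskewed sum, is the minimality statement left open in [9]. Theorem 2 gives the exact replacement for Franel's degree $d-1$ when the order is unrestricted. Theorem 3 derives Bostan's formula as an upper bound.

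Several tools come from earlier work. Viewing the sums as convolutions is the approach of [6]. Lemma 5 is essentially a consequence of Katz's results on Kloosterman equations [11], [12]; we give an elementary proof, whose grading argument is modelled on Frenkel and Gross [13]. We use the Galois theory of van der Put and Singer [14]. Extracting a Lie algebra element from eigenvalues, and combining several groups by the Goursat–Kolchin–Ribet argument, follow the practice of [12]. What identifies the group here, for every $d$ and $p$, is that the first gap between the moduli of the characteristic roots is the smallest one.

Section II states the results. Section III attaches a first-order difference system to each batch and restates Theorem 1 in terms of its Galois group. Section IV determines that group and then the degrees.

## II. System Model

Consider $d\ge2$ queues. In each slot, each queue receives one customer with probability $p$, independently across queues and slots. A service subtracts the all-ones vector $\mathbf 1$ from the state, and the excess is the state modulo $\mathbf 1$. The excess has returned after $n$ slots exactly if all queues have received equally many customers. With $\tilde p=1-p$, this has probability

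$$R_{d,p}(n)=\sum_{k=0}^nP_{n,k}^d,\qquad P_{n,k}=\binom nkp^k\tilde p^{\,n-k}.$$

Since $R_{d,p}=R_{d,\tilde p}$, we assume $0<p\le\frac12$. We call $p<\frac12$ the *skewed* case and $p=\frac12$ the *symmetric* case, and write $R$ when $(d,p)$ is fixed. Put

$$r=\begin{cases}d&\text{skewed,}\\ \lceil d/2\rceil&\text{symmetric,}\end{cases}\qquad \rho=\begin{cases}\lfloor d^2/4\rfloor&\text{skewed,}\\ \lfloor (d+1)^2/8\rfloor&\text{symmetric.}\end{cases}$$

Let $\mathcal S$ be the ring of complex sequences, where two sequences are identified if they agree for all large $n$. It contains the field $K=\mathbb C(n)$. A *linear recurrence* of order $\ell$ is an identity $\sum_{j=0}^\ell c_j(n)R(n-j)=0$ in $\mathcal S$, with polynomials $c_j$ and $c_0c_\ell\ne0$. Its *degree* is $\max_j\deg c_j$.

Let $\mathcal C\subset\mathcal S$ be the $K$-algebra generated by the components of all solutions of systems $z(n+1)=A(n)z(n)$, where $A$ is an invertible upper triangular matrix over $K$. We call its elements *closed forms*. They include exponentials, factorials, harmonic numbers and nested indefinite sums of hypergeometric terms. In particular, $R_{2,1/2}(n)=4^{-n}\binom{2n}n$ lies in $\mathcal C$.

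**Theorem 1.** *Each $R_{d,p}$ satisfies a linear recurrence of order $r=r(d,p)$. The sequences*

$$R_{d,p}(n+j),\qquad d\ge2,\quad 0<p\le\tfrac12,\quad (d,p)\ne(2,\tfrac12),\quad 0\le j<r(d,p),$$

*are jointly algebraically independent over $\mathcal C$. That is, no nonzero polynomial with coefficients in $\mathcal C$ vanishes at finitely many of them.*

*Proof.* See Sections III and IV-A to IV-C. ∎

The second result also concerns the Green function $\mathcal R(x)=\sum_{n\ge0}R(n)x^n$. Its value at $x=1$ is the series studied in [3].

**Theorem 2.** *The least degree of a linear recurrence for $R$, over all orders, is $\rho$. The homogeneous linear differential equation of least order for $\mathcal R$ over $\mathbb C(x)$ has order $\rho$ and is irreducible.*

*Proof.* See Section IV-D. ∎

For $p=\frac12$, Franel's degree $d-1$ can thus be reached by a recurrence of some order exactly when $d\le5$.

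**Theorem 3.** *Let $D$ be the degree of the recurrence of order $r$ whose coefficients have no common factor. Then*

$$D\le\begin{cases}\binom d3+\lfloor d^2/4\rfloor& p<\frac12,\\[2pt] \frac13r^3-\frac12r^2+\frac23r+\frac{(-1)^r-1}4& p=\frac12,\ d\text{ odd},\\[2pt] \frac13r(r^2-1)+1& p=\frac12,\ d\text{ even}.\end{cases}$$

*Proof.* See Section IV-E. ∎

The last two lines are exactly the values observed by Bostan.

## III. Corresponding Difference System

Fix $(d,p)$ and put $a=p^d$, $b=\tilde p^{\,d}$. Let $U=\mathbb C[X,Y]/(X^d,Y^d)$ in the skewed case. In the symmetric case, let $U$ be the subspace fixed by $X\leftrightarrow Y$. Write $e=1\in U$. Let $N$ be multiplication by $X+Y$, and for $0\le i,j<d$ define

$$E(X^iY^j)=a\,1_{\{i=d-1\}}Y^j+b\,1_{\{j=d-1\}}X^i,\qquad H(X^iY^j)=(i+j-d+1)X^iY^j.$$

The operators $N$ and $2H$ belong to an action of $\mathfrak{sl}_2$, for which $U$ is the tensor square or the symmetric square of the irreducible representation of dimension $d$. By the Clebsch–Gordan rule, $N$ has $r$ Jordan blocks, of sizes

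$$s_l=\begin{cases}2d+1-2l&\text{skewed,}\\ 2d+3-4l&\text{symmetric,}\end{cases}\qquad l=1,\dots,r.\tag{1}$$

On $M=U[x,x^{-1}]$ and $M^+=U[x]$ define

$$\Omega=N+xE,\qquad \theta=x\partial_x+\Omega .$$

Give $x^lX^iY^j$ the degree $dl+i+j$. Then $\Omega$ raises degrees by one and $x\partial_x$ preserves them. Setting $X^d=ax$ and $Y^d=bx$ identifies $M^+$ with the graded ring

$$\mathbb C[X,Y]/(bX^d-aY^d),\tag{2}$$

or with its symmetric part. There, $\Omega$ is multiplication by $X+Y$.

To connect $M$ with the queues, let $F_a^{[i]}=\sum_{k\ge0}k^i(ax)^k/k!^d$, with $0^0=1$, and define

$$\Phi(x^lX^iY^j)=x^lF_a^{[i]}F_b^{[j]}.$$

Since $F_a^{[d]}=axF_a^{[0]}$, the map $\Phi$ turns $\theta$ into $x\,d/dx$. On coefficient sequences, $\theta$ becomes multiplication by $n$, and $x$ becomes the shift $u(n)\mapsto u(n-1)$. The coefficient sequence of $\Phi(e)$ is $R(n)/n!^d$.

Below, operators act on exterior powers as derivations.

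**Lemma 4.** *Let $\eta\in(\bigwedge^kU)[x]$ be nonzero and homogeneous of degree $\delta$. If $\Omega\eta=0$ and $x\partial_x\eta-\nu\eta\in\operatorname{im}\Omega$ for some $\nu\in\mathbb C$, then $d\nu=\delta-k(d-1)$.*

*Proof.* Both $\Omega_1=N+E$ and $H$ are sums of operators on the two tensor factors. On the first factor, $\Omega_1$ is multiplication by $X$ modulo $X^d-a$, which has distinct eigenvalues, and $H$ multiplies $X^i$ by $i-\frac{d-1}2$. There $\operatorname{tr}(H\Omega_1^j)=0$ for $0\le j<d$. So $H$ has zero diagonal in an eigenbasis of $\Omega_1$, and hence $H=[\Omega_1,C]$ for some $C$. The second factor is analogous, and in the symmetric case we use the same $C$ for both.

Consequently, on $\bigwedge^kU$ the operator $\Omega_1$ is diagonalizable and $H$ maps $\ker\Omega_1$ into $\operatorname{im}\Omega_1$. Homogeneity gives

$$(d\,x\partial_x+H)\eta=(\delta-k(d-1))\eta .$$

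Setting $x=1$ shows that $(\delta-k(d-1)-d\nu)\,\eta(1)$ lies in $\ker\Omega_1\cap\operatorname{im}\Omega_1=0$. Finally, $\eta(1)\ne0$, because the coefficients of $\eta$ lie in different eigenspaces of $H$. ∎

**Lemma 5.** *The only nonzero subspace $W\subset M$ that is stable under $x$, $x^{-1}$ and $\theta$ is $M$.*

*Proof.* The $\mathbb C[x]$-module $W^+=W\cap M^+$ is free of some rank $k\ge1$, and $W^+\cap xM^+=xW^+$. Its values at $x=0$ therefore form a $k$-dimensional space $W_0\subset U$. Let $\omega=\sum_l\omega_lx^l$ be the exterior product of a basis of $W^+$. Then $\omega_0$ spans $\bigwedge^kW_0$.

We have $\theta\omega=c(x)\omega$ for a polynomial $c$. Since $\theta$ raises degrees by at most $1<d$, the polynomial $c$ is constant. Then $N\omega_0=c\,\omega_0$, so $c=0$.

The two highest homogeneous parts of the equation $\theta\omega=0$ show that the top part of $\omega$ satisfies the hypotheses of Lemma 4 with $\nu=0$. Its degree is thus $k(d-1)$. Hence $\omega_0$ involves only $H$-eigenvalues $\le0$, and $\omega_1$ only $H$-eigenvalues $\le-d$.

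The kernel of $N$ involves only eigenvalues $\ge0$. So $H\omega_0=0$, and $E\omega_0$ lies in the eigenspace for $1-d$. The coefficient of $x$ in $\theta\omega=0$ gives $\omega_1=-(1+N)^{-1}E\omega_0$, which involves only eigenvalues $\ge1-d$. It follows that $\omega_1=0$ and $E\omega_0=0$. Thus $W_0$ is stable under $N$ and $E$.

Next we show that $e$ generates $U$ under $N$ and $E$. For $0\le j<d$,

$$EN^{d-1+j}e=\binom{d-1+j}{j}(aY^j+bX^j).$$

These elements span $U/NU$. In the skewed case they are nonzero multiples of the $X^j$, since $b\ne\pm a$. In the symmetric case, $U/NU$ is spanned by the elements $2(-XY)^l\equiv X^{2l}+Y^{2l}$, which vanish for $2l\ge d$. As $N$ is nilpotent, $e$ generates $U$. So does $z=X^{d-1}Y^{d-1}$, because $E^2z=2ab\,e$.

The coefficient of $z$ in a product is a nondegenerate bilinear form on $U$, for which $N$ and $E$ are self-adjoint. If all elements of $W_0$ had constant term zero, the stable space $W_0^\perp$ would contain $z$, forcing $W_0=0$. So some element of $W_0$ has a nonzero constant term. Applying $N^{2d-2}$ to it gives $z\in W_0$, and hence $W_0=U$.

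Now $k=\dim U$, so $\omega$ is a determinant. As $N$ and $E$ have trace zero, $\theta\omega=0$ says that this determinant is constant. Therefore $W^+=M^+$ and $W=M$. ∎

By Lemma 5, the map $M\to\mathcal S$ given by $\Phi$ is injective. From now on we regard $M$ as a subspace of $\mathcal S$ and write $n$ for $\theta$. The $K$-space

$$\mathcal V=n!^d\,KM$$

contains $R$ and is stable under shifts. It is *irreducible*, meaning that it has no nonzero proper shift-stable $K$-subspace. Indeed, after division by $n!^d$ a nonzero stable subspace meets $M$ nontrivially, and so contains $M$.

Let $O_\nu\subset K$ be the ring of functions without a pole at $\nu\in\mathbb C\cup\{\infty\}$. With $\zeta=\exp(2\pi i/d)$, define the *characteristic roots*

$$\lambda_j=(p+\tilde p\zeta^j)^d,\qquad 0\le j<r,$$

counted with multiplicity. For $0\le i<r$, put $e_i=X^i$ in the skewed case and $e_i=(XY)^i$ in the symmetric case.

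**Lemma 6.** *The sequences $y_i=n!^d\,n^{-\deg e_i}e_i$ form a $K$-basis of $\mathcal V$, with $y_0=R$. They satisfy $y(n+1)=B(n)y(n)$, where $B\in GL_r(O_\infty)$ and $B(\infty)$ has the eigenvalues $\lambda_0,\dots,\lambda_{r-1}$.*

*Proof.* For $f\in O_\infty[\xi]$ put $[f]=\sum_kf(k/n)P_{n,k}^d$, and let $\Lambda$ be the $O_\infty$-module of these sequences. Then $y_i=[e_i(\xi,1-\xi)]$. We have $kP_{n,k}=npP_{n-1,k-1}$ and $(n-k)P_{n,k}=n\tilde pP_{n-1,k}$. For $f\in\mathbb C[\xi]$ this gives

$$\big[\,b\,\xi^df(\xi-\tfrac1n)-a(1-\xi)^df(\xi)\,\big]=0,\tag{3}$$

$$[f](n-1)=b^{-1}\big[(1-\xi)^df(\tfrac{n\xi}{n-1})\big](n).\tag{4}$$

Let $\chi=b\xi^d-a(1-\xi)^d$. Its degree is $d$, except in the symmetric case with even $d$, where it is $d-1$. For $f=\xi^l$, the polynomial in (3) has the same degree as $\xi^l\chi$ and reduces to it at $n=\infty$. Its leading coefficient is therefore a unit of $O_\infty$. So $\Lambda$ is generated by the $[\xi^i]$ with $i<\deg\chi$. In the symmetric case we also have $[f(\xi)]=[f(1-\xi)]$. In both cases the $y_i$ generate $\Lambda$.

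Suppose the $e_i$ satisfy a nontrivial relation over $\mathbb C[n]$. Its top homogeneous part is a relation $\sum_i\gamma_i(X+Y)^{m_i}e_i=0$ in the ring (2), with constants $\gamma_i$ not all zero. Then $\chi$ divides $\sum_i\gamma_ie_i(\xi,1-\xi)$, which is nonzero and of smaller degree. This is impossible, so the $y_i$ are a basis of $\Lambda$.

By (3) and a dimension count, $\Lambda/n^{-1}\Lambda$ is $\mathbb C[\xi]/(\chi)$ in the skewed case. In the symmetric case it is the part invariant under $\xi\mapsto1-\xi$. By (4), the backward shift preserves $\Lambda$ and acts on this quotient as multiplication by $(1-\xi)^d/b$.

The roots of $\chi$ are $\xi_j=p/(p+\tilde p\zeta^j)$, for those $j$ modulo $d$ with nonzero denominator. In the symmetric case $1-\xi_j=\xi_{-j}$. So the eigenvalues on the quotient are $1/\lambda_j$ for $0\le j<r$. In particular, the shift maps $\Lambda$ onto itself, and irreducibility gives $K\Lambda=\mathcal V$. ∎

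By irreducibility, $R(n),\dots,R(n+r-1)$ is also a basis of $\mathcal V$. This yields the recurrence of order $r$, which is unique up to a factor in $K$. For nonlinear relations we use the following result.

**Galois group** [14, Thm. 1.13, Props. 1.20 and 4.1]. *Let $B\in GL_s(K)$, and let $Z\in GL_s(\mathcal S)$ satisfy $Z(n+1)=B(n)Z(n)$. There are a matrix $T\in GL_s(K)$ and an algebraic group $G\subset GL_s(\mathbb C)$ such that a polynomial over $K$ in the matrix entries vanishes at $T^{-1}Z$ if and only if it vanishes on $G$.*

We call $G$ the group of $Z$. Polynomial relations of $Z$ persist when $Z$ is replaced by $Zu$ with $u\in G$. If $Z$ is block diagonal, so are $T$ and $G$, and a triangular block of $Z$ gives triangular blocks of both. Theorem 1 now reduces to the following statement.

**Theorem 7.** *Take finitely many distinct pairs $(d_i,p_i)\ne(2,\frac12)$. Let $B$ be the block diagonal matrix formed from their matrices in Lemma 6, and let $Z$ be a block diagonal fundamental matrix. Then the group of $Z$ contains $\prod_iSL_{r_i}(\mathbb C)$.*

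*Proof.* See Sections IV-A to IV-C. ∎

To deduce Theorem 1, stack the vectors of Lemma 6 as $y=Zc$. Here $c$ is constant and each of its blocks is nonzero. Finitely many closed forms are polynomials over $K$ in the entries of one triangular fundamental matrix $Z_0$. After a $K$-linear change of variables, a relation as in Theorem 1 thus reads $f(Z_0,Zc)=0$, with $f$ a polynomial over $K$.

The group of $\operatorname{diag}(Z_0,Z)$ has a solvable first projection, and its second projection is a group of $Z$. Since $\prod_iSL_{r_i}$ is perfect, a sufficiently high derived subgroup equals $\{1\}\times\prod_iSL_{r_i}$. All $r_i\ge2$, so $f(Z_0,Zc')=0$ for every $c'$ with nonzero blocks.

Such $c'$ are Zariski dense, so this polynomial in $c'$ has all its coefficients equal to zero in $\mathcal S$. As $Z$ is invertible, $f(Z_0,\cdot)$ is the zero polynomial. This is Theorem 1.

## IV. Proof of Main Theorems

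We begin with the characteristic roots. Let $\ell_0>\ell_1>\cdots$ be the distinct values of $\log|\lambda_j|$.

**Lemma 8.** *Let $r\ge2$.*

*(a) The value $\ell_0=0$ is taken only by $\lambda_0=1$. Moreover, $\ell_0-\ell_1<\ell_j-\ell_{j+1}$ whenever $j\ge1$ and $\ell_{j+1}$ exists.*

*(b) The multiset of characteristic roots of a different pair $(d',p')$ is not of the form $\{c\lambda_j\}$ or $\{c/\lambda_j\}$.*

*Proof.* (a) The numbers $t_j=|p+\tilde p\zeta^j|^2=1-4p\tilde p\sin^2(\pi j/d)$ decrease strictly for $0\le j\le d/2$. For $1\le j\le d/2-1$,

$$t_j-t_{j+1}=4p\tilde p\,\sin\frac{(2j+1)\pi}d\,\sin\frac\pi d\ \ge\ t_0-t_1 .$$

Since $t_j<t_0$, this gives $t_{j+1}/t_j<t_1/t_0$. Now use $\ell_j=\frac d2\log t_j$.

(b) For $r=2$, the multiset $\{1/\lambda_j\}$ is a multiple of $\{\lambda_j\}$. For $r\ge3$, the multiset $\{c/\lambda_j\}$ violates (a): with two distinct moduli the larger one is repeated, and with more the first gap exceeds the last. This leaves $\{c\lambda_j\}$, and the dominant root forces $c=1$.

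In the symmetric case there is a single root of second largest modulus, namely $-\cos^d(\pi/d)<0$. In the skewed case there are two such roots if $d\ge3$, and a single positive one if $d=2$. So the two pairs are both skewed or both symmetric.

For skewed pairs, $r$ determines $d$, and then $t_1$ determines $p$. For symmetric pairs, $\cos^d(\pi/d)$ determines $d$, because $(\log\cos t)/t$ is strictly decreasing on $(0,\pi/2)$. ∎

### A. The characteristic roots occur in the group

In the setting of Theorem 7, put $Z'=T^{-1}Z$ and $B'(n)=T(n+1)^{-1}B(n)T(n)$. For large $n$, both $Z'(n)$ and $B'(n)=Z'(n+1)Z'(n)^{-1}$ lie in $G$.

The group $G$ acts irreducibly on each block. Otherwise some proper nonzero space of constant row vectors $w$ in that block would be stable under $B'$. The sequences $wT^{-1}y$ would then span a proper nonzero shift-stable subspace of $\mathcal V$. In particular, $G$ is reductive.

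Let $G^0$ be the identity component. The rational curve $B'(n)$ lies in a single component $\gamma G^0$, while $Z'(n)$ visits every component infinitely often. Hence $G/G^0$ is cyclic and generated by $\gamma$. Choose a character $\psi$ of $G$ with kernel $G^0$.

**Lemma 9.** *There is a diagonalizable $g\in G$ whose eigenvalues on each block are the characteristic roots of that block, and which generates $G/G^0$.*

*Proof.* Let $\hat K=\mathbb C((1/n))$, and consider the semilinear map $(\phi v)(n)=B(n-1)v(n-1)$ on column vectors over $\hat K$. Say that a $\phi$-stable subspace has *type* $\lambda$ if, in some basis, the matrix of $\phi$ is regular at infinity and has only the eigenvalue $\lambda$ there.

Each block splits into subspaces whose types and dimensions are the eigenvalues and multiplicities of $B(\infty)$ on that block. Indeed, a change of basis $I+n^{-k}C$ alters the coefficient of $n^{-k}$ by $[B(\infty),C]$ and leaves earlier coefficients unchanged. So entries linking different eigenvalues can be removed order by order.

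Let $\hat g$ act as $\lambda$ on the summands of type $\lambda$. Types multiply under tensor products and invert under duals. On any direct sum of mixed tensor powers we therefore have

$$\phi w=cw,\quad w\ne0,\quad c\in\hat K\quad\Longrightarrow\quad \hat gw=c(\infty)w.\tag{5}$$

To see this, note that each nonzero component $w_\lambda$ satisfies $\phi w_\lambda=cw_\lambda$. Its leading coefficient then forces $c(\infty)=\lambda$.

Now change basis by $T$, so that $\phi$ has the matrix $B'(n-1)\in G(K)$. By Chevalley's theorem, $G$ is the stabilizer of a constant line in a direct sum of mixed tensor powers. This line is $\phi$-stable, so (5) gives $\hat g\in G(\hat K)$.

Since $G$ is reductive, it acts through $\psi$ on some constant vector $w\ne0$ in such a sum. Then $\phi w=\psi(\gamma)w$, and (5) gives $\psi(\hat g)=\psi(\gamma)$.

Thus $\hat g$ solves the following system of polynomial equations over $\mathbb C$:

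- membership in $G$, with $\psi(g)=\psi(\gamma)$;
- the prescribed characteristic polynomial on each block;
- $\prod_\lambda(g-\lambda)=0$, where the product runs over the distinct roots.

By the Nullstellensatz, the system has a complex solution. ∎

Let $h$ act as $\log|\lambda|$ on the $\lambda$-eigenspace of $g$. The Zariski closure of $\langle g\rangle$ is the diagonal group defined by the multiplicative relations among the eigenvalues. For real $t$, the numbers $|\lambda|^t$ satisfy these relations. Hence $\exp(th)\in G$, and $h$ lies in the Lie algebra $\mathfrak g$ of $G$.

### B. Case of a single batch

Let $V$ be one block and $\mathfrak a$ the image of $\mathfrak g$ in $\mathfrak{gl}(V)$. We show that $\mathfrak a\supset\mathfrak{sl}(V)$.

By Clifford's theorem and Lemma 9, $g$ permutes the $G^0$-isotypic components of $V$ cyclically. If there were $m\ge2$ of them, the spectrum of $g$ on $V$ would be invariant under multiplication by $\exp(2\pi i/m)$, contradicting Lemma 8(a). So there is one component. Its multiplicity is one, because $h$ has a simple eigenvalue on $V$. Hence $\mathfrak a$ acts irreducibly.

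Let $V_j$ be the $\ell_j$-eigenspace of $h$, with $V_0=\mathbb Cv_0$. Let $v_0^*$ be the functional that equals $1$ at $v_0$ and vanishes on the other $V_j$. Let $\mathfrak a_t$ be the $t$-eigenspace of $\operatorname{ad}h$, and put $\mathfrak n=\bigoplus_{t<0}\mathfrak a_t$.

By irreducibility and the Poincaré–Birkhoff–Witt theorem, $v_0$ generates $V$ under $\mathfrak n$. Two successive lowerings of $v_0$ end below $\ell_1$, so $V_1=\mathfrak a_{\ell_1}v_0$. By Lemma 8(a), $\ell_j+\ell_1$ is not an eigenvalue of $h$ on $V$ for $j\ge1$. Every element of $\mathfrak a_{\ell_1}$ therefore kills all $V_j$ with $j\ge1$. It follows that the space

$$V'=\{v\in\ker v_0^*:\ v\otimes v_0^*\in\mathfrak a\}$$

contains $V_1$. The same argument for the transposed algebra gives $v_0\otimes v_1^*\in\mathfrak a$ for every functional $v_1^*$ supported on $V_1$. Fix such a functional and $v_1\in V_1$ with $v_1^*(v_1)=1$.

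For $A\in\mathfrak n$ we have $[A,v\otimes v_0^*]=Av\otimes v_0^*$, so $\mathfrak nV'\subset V'$. We claim that also $\mathfrak nv_0\subset V'$. Let $A\in\mathfrak a_t$ with $t<0$. If $t\ge\ell_1$, then $Av_0\in V_1$. If $t<\ell_1$, then $A'=[A,v_0\otimes v_1^*]$ lies in $\mathfrak n$, and $Av_0=A'v_1\in V'$.

Thus $V'=\ker v_0^*$. By transposition, $\mathfrak a$ also contains $v_0\otimes v^*$ for every $v^*$ vanishing at $v_0$. These two families generate $\mathfrak{sl}(V)$.

### C. Case of several batches

By Section IV-B, the algebra $[\mathfrak g,\mathfrak g]\subset\bigoplus_i\mathfrak{sl}_{r_i}$ projects onto every summand. We use the Goursat–Kolchin–Ribet argument (see [12, §1.8]). It shows that a subalgebra of a finite sum of simple Lie algebras with this property is either the whole sum, or projects onto the graph of an isomorphism between two summands.

Such a graph would be normalized by $g$. Every automorphism of $\mathfrak{sl}_r$ has the form $A\mapsto CAC^{-1}$ or $A\mapsto-CA^{\mathsf T}C^{-1}$. One block of $g$ would thus be conjugate to a scalar multiple of another block, or of its inverse transpose. Lemma 8(b) excludes this. Theorems 7 and 1 follow.

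### D. The least degree

Fix $(d,p)$ again, now allowing $(2,\frac12)$. For a $\mathbb C[n]$-module $A\subset\mathcal S$ and $\nu\in\mathbb C$, write $A_\nu=O_\nu A$.

On $x^jM^+/x^{j+1}M^+\cong U$, the variable $n$ acts as $j+N$. Hence $(x^jM^+)_\nu=M_\nu$ for all $j$ if $\nu\notin\mathbb Z$. For an integer $i$, put $M_i'=(x^{i+1}M^+)_i$. Then

$$(x^jM^+)_i=\begin{cases}M_i&j\le i,\\ M_i'&j>i,\end{cases}\qquad M_i/M_i'\cong U,\tag{6}$$

and $n-i$ acts on this quotient as $N$.

Let $\mathcal T^j=\sum_{l\ge j}\mathbb C[n]R(n-l)$ and $\mathcal T=\bigcup_{j\in\mathbb Z}\mathcal T^j$. Since $R$ satisfies a recurrence, there is a nonzero polynomial $c$ with

$$\mathcal T^j/\mathcal T^{j+1}\cong\mathbb C[n]/(c(n-j)).\tag{7}$$

*The least degree equals $\deg c$.* In every recurrence, $c$ divides $c_0$. This gives the lower bound.

For the upper bound, let $\Lambda'=\sum_{l\ge0}O_\infty R(n-l)$. Its forward shifts form an increasing chain in the finitely generated module $\Lambda$ of Lemma 6. The chain stabilizes, so $\Lambda'$ is shift invariant. Thus $R(n)\in\sum_{l\ge1}O_\infty R(n-l)$, which gives a recurrence in which $c_0$ has maximal degree.

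Written as a polynomial in $\theta$ with coefficients in $\mathbb C[x]$, this recurrence has a leading coefficient that is nonzero at $x=0$. So the $\mathbb C[x]$-module $\mathcal T^0$, localized at $x=0$, is finitely generated. We have $x\mathcal T^0=\mathcal T^1$. By (7) and Nakayama's lemma, the localization is generated by the $\theta^iR$ with $i<\deg c$. Expressing $\theta^{\deg c}R$ through them and clearing denominators gives a recurrence of degree $\deg c$.

*Computation of $\deg c$.* Put $A^j=\sum_{l\ge j}\mathbb C[n]x^le$. By Lemma 5, these $\mathbb C[x]$-modules exhaust $M$. So there is $J\geq 0$ with

$$x^{j+J}M^+\subset A^j\subset x^jM^+\qquad\text{for all }j.\tag{8}$$

Moreover,

$$\frac{R(n-l)}{n!^d}=\Big(\frac{(n-l)!}{n!}\Big)^dx^le.\tag{9}$$

At $\nu\notin\mathbb Z$ the rational factor in (9) is a unit, so $\mathcal T^j_\nu=n!^dM_\nu$ for all $j$. Hence $c$ has only integer roots.

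At $\nu=0$ the factor is a unit for $l\le0$ and has a pole of order $d$ for $l\ge1$. By (6) and (8),

$$\mathcal T^j_0=n!^d\,n^{-d}M_0'\quad(j\ge1),\qquad \mathcal T^j_0=n!^d\,(M_0+n^{-d}M_0')\quad(j\le-J).\tag{10}$$

Localize (7) at $0$ and sum the dimensions over $j$. This gives

$$\deg c=\dim\frac{n^dM_0+M_0'}{M_0'}=\operatorname{rank}N^d=\sum_{l=1}^r(s_l-d)_+ .\tag{11}$$

By (1), the last sum is $(d-1)+(d-3)+\cdots$ in the skewed case and $(d-1)+(d-5)+\cdots$ in the symmetric case, with positive terms only. In both cases it equals $\rho$.

*The Green function.* A differential equation of order $m$ for $\mathcal R$ gives a recurrence of degree $m$. For the converse, set $R(n)=0$ for $n<0$. We must show that an identity $\sum_lc_l(n)R(n-l)=0$ that holds for large $n$ holds for all integers $n$. Allowing $l\in\mathbb Z$ and shifting, it suffices to treat $n=0$.

Divide the identity by $n!^d$, and let $w\in M$ be the sum of the terms with $l\le0$, as in (9). The other terms lie in $n^{-d}M_0'$. So the class of $w$ in $M_0/M_0'=U$ is killed by $N^d$, and hence by $N^{2d-2}$. Its constant term is therefore zero.

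The functional that takes the coefficient of $x^0$ in $\Phi(\cdot)$ vanishes on $nM$ and on $xM^+$. It thus extends to $M_0$ and factors through $U$, where it is the constant term. Its value at $w$ is $\sum_{l\le0}c_l(0)R(-l)$, so this sum vanishes, as required. The least order is therefore $\rho$.

Finally, the localizations of $\mathcal T$ at $0$ and at nonintegers were computed using only that $e$ is a nonzero element of $M^+$. Any nonzero shift-invariant $\mathbb C[n]$-submodule of $\mathcal T$ contains $n!^de'$ for some such element $e'$. It therefore has the same localizations as $\mathcal T$ at those points and, by shifting, at all integers. So it equals $\mathcal T$.

By the preceding paragraphs, $\mathcal T$ is isomorphic to the module generated by $\mathcal R$ under $x^{\pm1}$ and $x\,d/dx$. That module is thus simple, and the minimal equation is irreducible. This proves Theorem 2.

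### E. The degree of the shortest recurrence

Let $u_j=R(n-j)/n!^d$ for $0\le j\le r$. Let $\Delta_j\in K$ be the determinant of these vectors with $u_j$ omitted, taken in the basis $e_0,\dots,e_{r-1}$. By Cramer's rule, the coefficients of the recurrence are proportional to the $(-1)^j\Delta_j$.

Let $\mu_\nu$ be the largest pole order of the $\Delta_j$ at $\nu$, where a zero counts negatively. Then

$$D=\sum_{\nu\in\mathbb C\cup\{\infty\}}\mu_\nu .\tag{12}$$

Indeed, the sum is unchanged by a common rational factor, and it equals the maximal degree for polynomials without a common root. We bound three groups of terms.

*The point at infinity.* All $R(n-j)$ lie in $\Lambda$, which has the basis $y_i$. Hence

$$\mu_\infty\le-\sum_i\deg e_i .\tag{13}$$

*Finite points outside $\{0,\dots,r-1\}$.* Let $L=\bigoplus_i\mathbb C[n]e_i$. Suppose first that $p<\frac12$ or that $d$ is odd. By (2), the $e_i$ span $M^+/\Omega M^+$. In the symmetric case this uses $(X-Y)(X^d-Y^d)\equiv\pm4(XY)^r$ modulo $X+Y$. Induction on the degree gives $M^+=L$. In these cases put $\kappa=0$.

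Now let $p=\frac12$ and $d=2r$. Let $M^{(\delta)}$ be the part of $M^+$ of degree $\delta$, and let $L^\delta$ be the $\mathbb C[n]$-span of all elements of degree at most $\delta$. Note that $\Omega M^{(\delta-1)}\subset L^{\delta-1}$. Symmetric polynomials are generated by $X+Y$ and $XY$. Hence $L^{d-1}=L$, and $L^\delta=L^{\delta-1}$ for odd $\delta$.

For even $\delta\ge d$ put

$$w_\delta=(XY)^{(\delta-d)/2}\,\frac{(X-Y)(X^d-Y^d)}{X+Y}.$$

This symmetric polynomial is not divisible by $X+Y$. So it is nonzero in (2), and $M^{(\delta)}=\Omega M^{(\delta-1)}+\mathbb Cw_\delta$. Also $\Omega w_\delta=0$, so $\theta w_\delta=x\partial_xw_\delta$ has degree $\delta$. Lemma 4 with $k=1$ now gives

$$\Big(n-\frac{\delta-d+1}d\Big)w_\delta\in L^{\delta-1}.$$

Thus $L^\delta/L^{\delta-1}$ has dimension at most one. It is supported at a noninteger, since $\delta-d+1$ is odd and $d$ is even. The elements $e,xe,\dots,x^re$ lie in $L^{dr}$. Counting the even $\delta$ from $2r$ to $2r^2$ gives $\dim L^{dr}/L\le\kappa$, where now $\kappa=r^2-r+1$.

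For $0\le l\le r$, the factors in (9) have poles only in $\{0,\dots,r-1\}$. So in all cases

$$\sum_{\nu\in\mathbb C\setminus\{0,\dots,r-1\}}\mu_\nu\le\kappa,\tag{14}$$

and $M_i=L_i$ for all integers $i\ge0$.

*The points $i\in\{0,\dots,r-1\}$.* By (1) and (6), the elementary divisors of $M_i'\subset M_i$ are the $(n-i)^{s_l}$. Choose an adapted basis of $M_i$. This changes the determinants only by a unit at $i$.

By (9), $u_j\in M_i$ for $j\le i$, and $u_j\in(n-i)^{-d}M_i'$ for $j>i$. So columns of the first kind are regular at $i$, while the $l$-th entry of a column of the second kind has pole order at most $d-s_l$. Each determinant has $i$ or $i+1$ columns of the first kind, and $d-s_l$ increases with $l$. Therefore

$$\mu_i\le\max_{k\in\{i,i+1\}}\sum_{l>k}(d-s_l)=(s_{i+1}-d)_++\sum_{l>i}(d-s_l).\tag{15}$$

Combining (11) to (15) gives

$$D\le\rho+\sum_{l=1}^rl(d-s_l)-\sum_{i=0}^{r-1}\deg e_i+\kappa .$$

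The four terms are as follows.

| Case | $\rho$ | $\sum_l l(d-s_l)$ | $\sum_i\deg e_i$ | $\kappa$ |
|---|---|---|---|---|
| $p<\frac12$ | $\lfloor d^2/4\rfloor$ | $\frac{d^3-d}6$ | $\binom d2$ | $0$ |
| $p=\frac12,\ d=2r-1$ | $\lfloor r^2/2\rfloor$ | $\frac{r^3-r}3$ | $r^2-r$ | $0$ |
| $p=\frac12,\ d=2r$ | $\frac{r^2+r}2$ | $\frac{r^3-r}3-\frac{r^2+r}2$ | $r^2-r$ | $r^2-r+1$ |

Substituting them proves Theorem 3.

## V. Conclusion

The return probabilities of the excess of $d$ synchronized Bernoulli queues obey one linear recurrence, of order $d$ with skew and $\lceil d/2\rceil$ without. Except for $(d,p)=(2,\frac12)$, they have no closed form in the sense of Section II. Nonlinear terms and closed-form coefficients cannot shorten their recurrences, and no further polynomial identity links different batches. The length of the recurrences noted in [3] is therefore intrinsic to the sums.

The least degree of a linear recurrence is quadratic in $d$ and equals the order of the differential equation of the Green function. The degree of the shortest recurrence is at most cubic, and for $p=\frac12$ our bound reproduces Bostan's formula.

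## VI. Open Questions

We have not proved equality in Theorem 3. It holds exactly if none of the estimates (13), (14) and (15) is strict. For $p=\frac12$, the computations in [9] give equality for $d\le20$. For general $d$, our only lower bound is $D\ge\rho$.

Theorem 2 shows that the differential equation of $\mathcal R$ is irreducible, but does not identify its Galois group. Knowing that group would lead to the algebraic relations among the Green function and its derivatives.

Finally, one may let a service remove different numbers of customers from different queues, as proposed in [3]. The return probabilities then involve products of binomial coefficients $\binom n{m_ik}$. Section IV-B needs only irreducibility, a system regular at infinity and the gap property of Lemma 8(a). We do not know for which $m_i$ these hold.

## References

[1] J. M. Harrison, "Assembly-like queues," *J. Appl. Probab.*, vol. 10, 1973.

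[2] G. Latouche, "Queues with paired customers," *J. Appl. Probab.*, vol. 18, 1981.

[3] R. Schoeffauer and G. Wunder, "Stability results on synchronized queues in discrete-time for arbitrary dimension," arXiv:2006.14277, 2020.

[4] J. Franel, notes in *L'Intermédiaire des Mathématiciens*, vol. 1, pp. 45–47, 1894, and vol. 2, pp. 33–35, 1895.

[5] T. W. Cusick, "Recurrences for sums of powers of binomial coefficients," *J. Combin. Theory Ser. A*, vol. 52, 1989.

[6] M. Stoll, "Bounds for the length of recurrence relations for convolutions of P-recursive sequences," *European J. Combin.*, vol. 18, 1997.

[7] M. A. Perlstadt, "Some recurrences for sums of powers of binomial coefficients," *J. Number Theory*, vol. 27, 1987.

[8] J. Yuan, Z.-J. Lu, and A. L. Schmidt, "On recurrences for sums of powers of binomial coefficients," *J. Number Theory*, vol. 128, 2008.

[9] A. Straub and W. Zudilin, "Sums of powers of binomials, their Apéry limits, and Franel's suspicions," arXiv:2112.09576, 2021.

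[10] B. Adamczewski, J. P. Bell, and E. Delaygue, "Algebraic independence of G-functions and congruences 'à la Lucas'," arXiv:1603.04187, 2016.

[11] N. M. Katz, "On the calculation of some differential Galois groups," *Invent. Math.*, vol. 87, 1987.

[12] N. M. Katz, *Exponential Sums and Differential Equations*. Princeton University Press, 1990.

[13] E. Frenkel and B. Gross, "A rigid irregular connection on the projective line," *Ann. of Math.*, vol. 170, 2009.

[14] M. van der Put and M. F. Singer, *Galois Theory of Difference Equations*, Lecture Notes in Mathematics 1666. Springer, 1997.
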